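\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\hd}{d_H}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\Capa}{\textsc{Capacitated Clustering}}
\newcommand{\Equal}{\textsc{Equal Clustering}}
\newcommand{\Bal}{\textsc{Balanced Clustering}}
\newcommand{\Micro}{\textsc{Microaggregation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Parameterized Complexity of Categorical Clustering\\ with Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \Equal, the columns of an $m\times n$ matrix over a finite alphabet $\Sigma$ have to be split into clusters of size exactly $p$, at total Hamming distance at most $B$ from the cluster medians. Fomin, Golovach and Purohit [WADS 2021] solved this problem, and its generalization to $k$ clusters of sizes between $p$ and $q$, in time $2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$. This matched the bound known without size constraints.

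We ask whether size constraints can make clustering \emph{easier}, and by how much. For a fixed alphabet, and up to polynomial factors, there are three different answers. \Equal{} is solvable in time $2^{\Oh((B/p)\log B)}$. Clustering into at most $k$ clusters of size at least $p$ is solvable in randomized time $2^{\Oh((B/\sqrt p)\log B)}$. Under the Exponential Time Hypothesis, the first exponent is optimal and the second is optimal up to the logarithm. Under the same hypothesis, exactly $k$ clusters of size $p$ or $p+1$ cannot be found in time $2^{o(B)}$, even if $p$ is much larger than $B$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bounds on cluster sizes are imposed when the clusters have to share a workload, or when each record has to be hidden in a group of similar records. They are usually regarded as an obstacle for algorithms. We show that for categorical data they can lower the complexity of clustering.

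The input is an $m\times n$ matrix $\bfA$ with columns $a_1,\ldots,a_n$ over a finite alphabet $\Sigma$, and a budget $B$. The \emph{cost} of a partition of $\{1,\ldots,n\}$ into \emph{clusters} $I_1,I_2,\ldots$ with \emph{medians} $c_1,c_2,\ldots\in\Sigma^m$ is
\[
\sum_i\sum_{j\in I_i}\hd(c_i,a_j),
\]
where $\hd$ is the Hamming distance. \Capa{} asks for exactly $k$ clusters, each of size between $p$ and $q$, of cost at most $B$. \Equal{} is the case $p=q=n/k$. In \Bal, the sizes of the $k$ clusters may differ by at most a given $\delta$.

Fomin, Golovach and Purohit~\cite{FGPu} solve these problems in time $2^{\Oh(B\log B)}|\Sigma|^B\cdot(mn)^{\Oh(1)}$, whatever the sizes are. On the way to a kernel, they also show that \Bal{} is polynomial if $n/k\ge 2B+1+\delta k$. So \Equal{} is easy for $p=2B+1$, while for $p=2B$ their bound is the same as for $p=3$. This suggests the following question.
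\begin{quote}
\emph{How does the complexity depend on the cluster size? Is the right parameter $B$, or is it $B/p$?}
\end{quote}

The answer depends on what $k$ counts. Without size constraints, bounding the number of clusters is the same as bounding the number of distinct medians. With an upper bound on the sizes it is not, and we study the second reading as well.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\Micro\\[3pt]
\begin{tabular}{@{}p{0.08\textwidth}p{0.87\textwidth}@{}}
\emph{Input:} & An $m\times n$ matrix $\bfA$ over $\Sigma$, and integers $k\ge1$, $B\ge0$ and $q\ge p\ge2$.\\
\emph{Task:} & Decide whether there is a clustering of cost at most $B$, with any number of clusters, in which every cluster has size between $p$ and $q$ and at most $k$ distinct vectors serve as medians.
\end{tabular}
\end{minipage}}
\end{center}

For $k=n$ and $p=q$, this is \Equal{} with cluster size $p$. For $q\ge 2p-1$, it is equivalent to \emph{lower-bounded $k$-median}, which asks for at most $k$ clusters of size at least $p$. If in addition $k=n$, it is the Hamming version of microaggregation in statistical disclosure control~\cite{DM}: change at most $B$ entries so that every column occurs at least $p$ times.

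\paragraph*{Our results.}
For equal sizes, the budget in the exponent can be divided by the cluster size. The number of clusters is arbitrary in all our results.

\begin{theorem}\label{thm:equal}
\Equal{} with clusters of size $p$ can be solved deterministically in time $2^{\Oh((B/p)\log B)}|\Sigma|^{\Oh(B/p)}\cdot(mn)^{\Oh(1)}$.
\end{theorem}

It is asked in~\cite{FGPu} whether the dependence on $B$ can be improved for \Equal. For a fixed alphabet, Theorem~\ref{thm:equal} improves it whenever $p$ tends to infinity. The time is subexponential in $B$ for $p=\omega(\log B)$, and polynomial for $p=\Omega(B)$.

For general $p$ and $q$, the gain is governed by the \emph{gap}
\[
g=\text{the smallest integer of the form $(h+1)p-hq$, with $h\in\mathbb Z_{\ge0}$, that is at least $2$.}
\]
We have $g\le p$, with equality if $q=p$ or $q\ge2p-1$.

\begin{theorem}\label{thm:micro}
\Micro{} can be solved in time $2^{\Oh((B/\sqrt g)\log B)}|\Sigma|^{\Oh(B/p)}\cdot(mn)^{\Oh(1)}$ by a randomized algorithm that never accepts a no-instance and accepts a yes-instance with probability at least $1/2$. It can also be solved deterministically in time $(mn)^{\Oh(1+B/g)}$.
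\end{theorem}

If the number of clusters is prescribed, one unit of slack in the sizes removes the gain. We write ETH for the Exponential Time Hypothesis.

\begin{theorem}\label{thm:slack}
Fix an integer $c\ge1$. \Capa{} on binary matrices with $q=p+1$ and $p\ge B^c$ is {\sf NP}-hard, and it has no $2^{o(B)}\cdot(mn)^{\Oh(1)}$ time algorithm unless ETH fails. The same holds for \Bal{} with $\delta=1$ and $n/k\ge B^c$.
\end{theorem}

In particular, the term $\delta k$ in the polynomial case of~\cite{FGPu} cannot be replaced by a polynomial in $B$ and $\delta$, unless ${\sf P}={\sf NP}$. Finally, both the logarithm in Theorem~\ref{thm:equal} and the square root in Theorem~\ref{thm:micro} are necessary.

\begin{theorem}\label{thm:lower}
The following hold for binary matrices.
\begin{itemize}
\item[(i)] \Equal{} is ${\sf W}[1]$-hard parameterized by $\lceil B/p\rceil$. Unless ETH fails, it has no $F(\lceil B/p\rceil)\cdot(mn)^{o(B/p)}$ time algorithm for any computable $F$, and hence no $2^{o((B/p)\log B)}\cdot(mn)^{\Oh(1)}$ time algorithm. The same holds for \Micro{} with $k=n$ and $q=2p-1$.
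\item[(ii)] Fix a rational $0<\gamma<1$. Unless ETH fails, \Micro{} with $k=n$, $q=2p-1$ and $p=\Theta(B^\gamma)$ has no $2^{o(B/\sqrt p)}\cdot(mn)^{\Oh(1)}$ time algorithm.
\end{itemize}
\end{theorem}

The two reductions behind Theorem~\ref{thm:lower} work for every pair $p<q$ whose gap is in the required range, with $g$ in place of $p$. All our reductions are deterministic, so the bounds extend to randomized algorithms under the randomized ETH.

\medskip\noindent\textbf{High-level overview of the proofs of Theorems~\ref{thm:equal} and~\ref{thm:micro}.}
A solution moves at most $B$ columns to their medians. The number of columns that end up at a vector must be a sum of integers from $[p,q]$. Such sums form blocks of consecutive integers that are at least $g$ apart. Hence only $\Oh(B/g)$ vectors, the \emph{sites}, can leave the block nearest to their multiplicity in $\bfA$. Given the sites, the rest is a flow problem. This yields the bound $(mn)^{\Oh(1+B/g)}$.

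To obtain a polynomial of fixed degree, we locate the sites by color coding and dynamic programming over a forest, as in~\cite{FGPu}. The difficulty is that the sites may exchange columns with $\Omega(B)$ other vectors and compete for them. A random coloring divides these vectors correctly among the sites with probability only $2^{-\Omega(B)}$.

We therefore \emph{compute} the division from a short description. Only $\Oh(B/\sqrt g)$ moves are longer than $\sqrt g$, and we can afford to treat them individually. For the short moves we use duality: after a random perturbation, each site has a price, and a vector belongs to the site for which distance minus price is smallest. To evaluate this rule we need not know the sites. A sketch of $\Oh(\sqrt g\log B)$ bits per site reveals the relevant distances up to $\sqrt g$, and we try all prices and sketches.

For equal sizes we show more. The moves of a suitable optimal solution form a $p$-edge-connected graph, once the at most $2B$ columns whose multiplicity is not divisible by $p$ are identified. By tree packing, the sites are tied to these columns by a forest of total length $\Oh(B/p)$, which gives a shorter description.

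\paragraph*{Related work.}
The parameterization by $B$ was introduced for binary matrices without size constraints by Fomin, Golovach and Panolan~\cite{FGPa}; see also~\cite{FGS}. The subexponential algorithm in~\cite{FGPa} needs few clusters. Bandyapadhyay et al.~\cite{BFGPS} give a lossy kernel for \Equal{} under several norms, and solve the case $p\ge4B+1$ in polynomial time. Ganian, Hoang and Wietheger~\cite{GHW} show that a fair variant is ${\sf W}[1]$-hard for the parameter $B$, but fixed-parameter tractable if the fairlets are larger than $B$. These two threshold results and the one in~\cite{FGPu} are the closest to ours. We know of no earlier running time for these problems that improves with $p$ in the range $p\le 2B$ when $k$ is unbounded. For approximation with lower bounds see~\cite{AS}. Parameterized results for anonymization by suppression and for microaggregation in graphs appear in~\cite{BDDP} and~\cite{BGK,GKV}.

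We use several ideas from elsewhere. Our plans are essentially the edit graphs of~\cite{GHW}, and their forest structure comes from~\cite{FGPu}. Listing medians through half-covered sets is due to Marx~\cite{Marx}. Describing a size-constrained assignment by prices is classical~\cite{AHA} and was recently used for coresets~\cite{PSSW}. The perturbation is that of the isolation lemma~\cite{MVV}, and short sketches for small Hamming distances are known from communication complexity~\cite{HSZZ}.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} introduces plans and sites and proves Theorem~\ref{thm:slack}. Theorems~\ref{thm:equal} and~\ref{thm:micro} are proved in Section~\ref{sec:alg}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

\paragraph{Matrices and vectors.}
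We write $[t]=\{1,\ldots,t\}$. For $x\in\Sigma^m$, the \emph{multiplicity} $w(x)$ is the number of columns equal to $x$. We may assume $B\le mn$. In reductions, we identify a binary vector with the set of rows in which it has a one. A row is \emph{private} to a vector if no other vector of the construction contains it.

\paragraph{Parameterized complexity.}
We follow the terminology of~\cite{Book}. A CNF formula is \emph{sparse} if each clause consists of one to three literals on distinct variables and each variable occurs in at most three clauses. Satisfiability of sparse formulas with $N$ variables is {\sf NP}-hard and, under ETH, is not decidable in time $2^{o(N)}$~\cite{IPZ,Tovey}. Deciding whether an $N$-vertex graph has an independent set of size $r$ is ${\sf W}[1]$-hard and, under ETH, is not possible in time $F(r)N^{o(r)}$~\cite{CHKX,Book}.

\subsection{Solutions, plans and sites}

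Fix an instance of \Micro. Let $S$ be the set of integers in $\bigcup_{j\ge0}[jp,jq]$. A set can be split into clusters of allowed sizes exactly when its size is in $S$. A \emph{block} is a maximal interval of consecutive integers in $S$. Since $p\ge2$, the set $\{0\}$ is a block. Elements of distinct blocks differ by at least $g$.

A \emph{move} is an ordered pair $(x,y)$ of distinct vectors. It \emph{leaves} $x$, \emph{enters} $y$, and has \emph{length} $\hd(x,y)$. A \emph{plan} $f$ is a multiset of moves, and its \emph{cost} is their total length. The ends of its moves are \emph{touched} by $f$. Two vectors joined by a move are \emph{neighbors}, and the resulting simple undirected graph is the \emph{support} of $f$. A plan of cost at most $B$ has at most $B$ moves and touches at most $2B$ vectors.

Let $\partial f(x)$ be the number of moves entering $x$ minus the number leaving $x$. The \emph{load} of $x$ is $w(x)+\partial f(x)$. A plan is \emph{valid} if all loads are in $S$ and at most $k$ of them are nonzero. It is \emph{reduced} if no vector is both entered and left. In a reduced plan, $x$ is touched if and only if $\partial f(x)\ne0$, and the \emph{sign} of $x$ is that of $\partial f(x)$.

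\begin{observation}\label{obs:plan}
Every plan can be made reduced without changing loads, increasing the cost or touching new vectors. An instance is a yes-instance if and only if it has a valid plan of cost at most $B$.
\end{observation}

\begin{proof}
Repeatedly replace moves $(x,y),(y,z)$ by $(x,z)$, or delete both if $x=z$. By the triangle inequality, this proves the first claim.

A solution gives a valid plan of the same cost: move every column that differs from its median to that median. Conversely, in a reduced valid plan at most $w(x)$ moves leave $x$, so the moves can be applied to distinct columns. The columns that then equal $x$ can be split into clusters with median $x$.
\end{proof}

Given allowed moves, their lengths, and an integer interval for each $\partial f(x)$, a cheapest plan can be found in polynomial time as a minimum cost flow.

For each vector $x$, fix a block $H(x)$ nearest to $w(x)$ and call it the \emph{home} of $x$. We call $x$ a \emph{terminal} if $w(x)\notin S$. We call $x$ a \emph{site} of a valid plan if its load is not in $H(x)$.

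\begin{observation}\label{obs:sites}
If a valid plan $f$ has cost at most $B$, then there are at most $2B$ terminals and at most $4B/g$ sites. A vector $x$ that is not a site has load zero if and only if $H(x)=\{0\}$.
\end{observation}

\begin{proof}
Every terminal is touched. Let $x$ be a site with load $\ell$, and let $b$ be the element of $H(x)$ nearest to $w(x)$. Then $g\le|\ell-b|\le|\ell-w(x)|+|w(x)-b|\le2|\partial f(x)|$. Since $\sum_x|\partial f(x)|\le2B$, the bound on the sites follows. The last claim holds because $\{0\}$ is a block.
\end{proof}

Thus the sites and their loads determine the number of nonzero loads. This gives the second claim of Theorem~\ref{thm:micro}.

\begin{lemma}\label{lem:xp}
\Micro{} can be solved in time $(mn)^{\Oh(1+B/g)}$.
\end{lemma}

\begin{proof}
Consider a solution and its plan. We may assume that in each row the medians use only symbols that occur in this row of $\bfA$. A site that is not a column is the median of at least $p$ columns. Hence the distances from such sites to their nearest columns sum to at most $B/p\le B/g$. By Observation~\ref{obs:sites}, there are $(mn)^{\Oh(1+B/g)}$ choices for the sites and their loads in $S$. For each choice that gives at most $k$ nonzero loads, compute a cheapest plan on the columns and the sites that attains these loads and keeps all other loads in their homes.
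\end{proof}

\subsection{Hardness for a prescribed number of clusters}

Lemma~\ref{lem:xp} does not extend to \Capa, because the sites do not determine the number of clusters. If $p<q$, then $pq+1$ equal columns form $p+1$ clusters, but giving away a single column reduces this to $p$. The following reduction uses this choice.

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Take a sparse formula with $N$ variables. Let $G_0$ have a triangle for each variable, two of whose vertices are its literals, and a vertex for each clause, adjacent to the literals of the clause. The degrees are at most $5$, and $G_0$ has a dominating set of size $N$ if and only if the formula is satisfiable.

Replacing an edge $uv$ by a path $u,a,b,a',v$ raises the domination number by exactly one, as is well known. Indeed, a dominating set of the old graph is extended by $a'$ if it contains $u$, otherwise by $a$ if it contains $v$, and otherwise by $b$. A dominating set of the new graph meets $\{a,b,a'\}$. If it does so once, delete that vertex, and otherwise replace those vertices by $u$.

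Let $G=(V,E)$ result from replacing all edges of $G_0$ in this way, and put $r=N+|E(G_0)|$. Then $G$ has a dominating set of size $r$ if and only if the formula is satisfiable. Represent a vertex $v$ of $G_0$ by the binary vector $\{v\}$, and the three new vertices on $e=uv$ by $\{u,e\},\{e\},\{v,e\}$. Two vertices of $G$ are adjacent exactly when their vectors are at distance one.

Let $p<q$ be arbitrary with $q\ge6$. Take $pq+1$ copies of each vector, and set
\[
k=p|V|+r,\qquad B=|V|-r.
\]

Suppose that $D$ is a dominating set of size $r$. Every vertex outside $D$ gives one copy to an adjacent vertex of $D$ and forms $p$ clusters of size $q$. A vertex of $D$ then holds between $pq+1\ge(p+1)p$ and $pq+6\le(p+1)q$ columns, and forms $p+1$ clusters. The cost is $B$.

Conversely, take a solution, and let $\nu(v)$ be the number of clusters with median $v\in V$. The number of copies of $v$ that have another median is at least
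\[
\max\{0,\,pq+1-\nu(v)q\}\ \ge\ p+1-\nu(v),
\]
with equality in the display only for $\nu(v)\in\{p,p+1\}$. The right-hand sides sum to at least $(p+1)|V|-k=B$, so all these estimates are tight. Thus all medians lie in $V$, and $\nu=p+1$ on a set $D$ of $r$ vertices. Each $v\notin D$ has $\nu(v)=p$ and loses exactly one copy, to a median at distance one. That median is in $D$, since the vertices outside $D$ fill their clusters with their own copies. Hence $D$ is dominating.

We have $B=\Oh(N)$, independently of $p$ and $q$. Choosing $p=\max\{5,B^c\}$ and $q=p+1$ proves the first claim. Since $r\le|V|<6r$, we also have $p<n/k<p+1$. So the sizes of $k$ clusters differ by at most one if and only if they lie in $\{p,p+1\}$, which proves the second claim.
\end{proof}

\section{Algorithms for large clusters}\label{sec:alg}

In this section we prove Theorem~\ref{thm:equal} and the first claim of Theorem~\ref{thm:micro}. \Equal{} is trivial for $p=1$, and otherwise we treat it as \Micro{} with $p=q$ and $k=n$. By Lemma~\ref{lem:xp} and Observation~\ref{obs:sites}, we may assume that $B\ge2$, that $g\le4B$, and that there are at most $2B$ terminals. Put $R=\lceil\sqrt g\,\rceil$ and note that $R=\Oh(B/\sqrt g)$.

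A \emph{word} is an integer of absolute value at most $B^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Subsection~\ref{sub:tech} shows that the essential information about a solution fits into few words. Subsection~\ref{sub:alg} recovers a solution from them.

\subsection{Technical lemmata}\label{sub:tech}

We begin with the candidate medians. The next lemma refines the corresponding lemma of~\cite{FGPu}. Its counting step is a form of the entropy bound used in~\cite{FK,Marx}.

\begin{lemma}\label{lem:cand}
In time $(B|\Sigma|)^{\Oh(B/p)}\cdot(mn)^{\Oh(1)}$ one can list a set $X\subseteq\Sigma^m$ that contains all columns and, for a yes-instance, all medians of some solution.
\end{lemma}

\begin{proof}
Fix a column $a$. For each $j$ with $\hd(a,a_j)\le B$, let $E_j$ be the set of rows in which $a_j$ differs from $a$. A set $D$ of rows is \emph{half-covered} if some probability distribution on the sets $E_j$ covers each row of $D$ with probability at least $1/2$. Let $X$ consist of all vectors obtained from a column $a$ by overwriting a half-covered set of at most $B/p$ rows.

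Let $c$ be a median in a solution of minimum cost, and let $I$ be the union of the clusters with median $c$. As $|I|\ge p$, some column $a$ indexed by $I$ has $\hd(a,c)\le B/p$. By the triangle inequality, all columns indexed by $I$ are within distance $B$ of $a$. By minimality, each entry of $c$ is a most frequent symbol in its row among these columns. So each row in which $c$ differs from $a$ lies in $E_j$ for at least half of the $j\in I$. Hence $c\in X$.

Subsets of half-covered sets are half-covered, and the property can be tested by linear programming. We can therefore list these sets by adding one row at a time, and it remains to count them.

Let $\mathcal D\neq\emptyset$ be the family of half-covered sets of size $b$, written as increasing sequences. For $D=(i_1,\ldots,i_b)\in\mathcal D$, let $\pi_l(D)$ be the probability that a uniformly random member of $\mathcal D$ has $l$-th entry $i_l$, given that it starts with $i_1,\ldots,i_{l-1}$. The nonnegative numbers $-\log\pi_l(D)$ sum to $\log|\mathcal D|$. Averaging over the distribution that covers $D$, we find a set $E_j$ with
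\[
\prod_{l\colon i_l\notin E_j}\pi_l(D)\ \ge\ |\mathcal D|^{-1/2}.
\]
Label $D$ by the sequence obtained by replacing its entries outside $E_j$ by stars. There are at most $n(B+1)^b$ labels.

Given a label, generate a sequence from left to right. Copy the unstarred entries, and draw each starred entry from its conditional distribution given the current prefix, stopping if this is undefined. Every $D$ with this label is generated with probability at least $|\mathcal D|^{-1/2}$. So at most $|\mathcal D|^{1/2}$ sets share a label, and $|\mathcal D|\le n^2(B+1)^{2b}$.
\end{proof}

From now on, plans touch only vectors of $X$, and ``polynomial'' means polynomial in $|X|$, $m$ and $n$. A plan is \emph{optimal} if it is a cheapest valid plan on $X$. In a yes-instance, its cost is at most $B$.

We define the \emph{core} $K\subseteq X$ as follows. It contains all terminals. For each terminal $x$ and each $\sigma\in\{-1,1\}$, it also contains $2B+1$ vectors nearest to $x$ among the non-terminals $y\in X$ with $w(y)+\sigma\in H(y)$, or all of them if there are fewer. Then $|K|=\Oh(B^2)$, so one word names an element of $K$.

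\begin{lemma}\label{lem:core}
A yes-instance has a reduced optimal plan in which every move has a site as an end or has both ends in $K$.
\end{lemma}

\begin{proof}
Take a reduced optimal plan with the fewest violating moves, and suppose that one exists. If neither of its ends is a terminal, delete it. Both loads move one step towards the multiplicities and so stay in their homes. The plan remains valid by Observation~\ref{obs:sites} and becomes cheaper, which is impossible.

So one end is a terminal $x$, and the other is a non-terminal $y\notin K$. If $\sigma$ is the sign of $y$, then $w(y)+\sigma\in H(y)$. As $y\notin K$, the core contains $2B+1$ non-terminals with this property that are no farther from $x$ than $y$ is. One of them is untouched. Substitute it for $y$ in this move. The plan stays reduced and optimal, keeps its sites, and has fewer violating moves, a contradiction.
\end{proof}

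For a plan under consideration, $Z=\{z_1,\ldots,z_s\}$ denotes its set of sites, and $U$ the set of touched vectors outside $K\cup Z$. A plan as in Lemma~\ref{lem:core} is \emph{normal} if its support induces a forest on $Z\cup U$. All neighbors of a vector $u\in U$ are sites. We call $u$ a \emph{satellite} of $z_i$ if $z_i$ is its only neighbor and $\hd(z_i,u)\le R$.

A \emph{guide} for a normal plan gives, for every $i\in[s]$,
\begin{itemize}
\item a set $K_i\subseteq K$ together with the distances $\hd(z_i,x)$ for $x\in K_i$, and
\item a set $L_i\subseteq X$ containing all satellites of $z_i$,
\end{itemize}
such that $L_i\cap L_j=\emptyset$ for distinct sites $z_i,z_j$ of the same sign. The guide \emph{misses} a move that joins a site $z_i$ to $K\setminus(Z\cup K_i)$. Note that a guide does not name the sites.

\begin{lemma}\label{lem:guide-equal}
A yes-instance with $p=q$ and $k=n$ has a normal plan with $U=\emptyset$ and a guide for it that misses no move and is computable in polynomial time from $\Oh(1+B/p)$ words.
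\end{lemma}

\begin{proof}
Here $S$ consists of the nonnegative multiples of $p$, the blocks are singletons, and $K$ is the set of terminals. The bound $k$ is never violated.

Take a reduced optimal plan $f$ with the fewest sites. Its support is bipartite. If the support has a cycle, add and delete moves alternately along it, in a direction that does not increase the cost, until an edge disappears. This preserves the loads, so we may assume that the support is a forest. Every touched vector is a terminal or a site. Thus $f$ is normal and $U=\emptyset$.

\smallskip\noindent\emph{Connectivity.}
We claim that for every nonempty $C\subseteq Z\setminus K$, at least $p$ moves have exactly one end in $C$. Let $C$ be an inclusion-minimal counterexample. For $z\in C$, both $w(z)$ and the load are multiples of $p$. Hence $\sum_{z\in C}\partial f(z)$ is a multiple of $p$ of absolute value less than $p$. So the same number $b$ of moves enter $C$ and leave $C$.

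Let $\emptyset\ne C'\subsetneq C$. Let $e$ count the moves between $C'$ and $C\setminus C'$. Let $a$ and $a'$ count the moves between $X\setminus C$ and, respectively, $C'$ and $C\setminus C'$. By minimality, $a+a'<p\le e+a'$, so $e>a$.

Form a network on $C$ in which every move inside $C$ is an undirected edge of unit capacity. For each move entering $C$, add a unit arc from a source to its end in $C$. For each move leaving $C$, add a unit arc from its end in $C$ to a sink. A cut with $C'$ on the source side has capacity at least $(b-a)+e\ge b$, and the two remaining cuts have capacity $b$. So there are $b$ edge-disjoint paths from the source to the sink.

Orient the moves inside $C$ that lie on these paths along the paths, and delete the other moves inside $C$. The cost does not increase, the loads outside $C$ are unchanged, and every $z\in C$ gets load $w(z)\in S$. After applying Observation~\ref{obs:plan}, we have a reduced optimal plan with fewer sites. This proves the claim.

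\smallskip\noindent\emph{A short forest.}
Suppose $Z\setminus K\ne\emptyset$. By the claim, $K\neq\emptyset$, and identifying $K$ to one vertex turns the moves into a $p$-edge-connected multigraph. By the theorem of Nash-Williams and Tutte~\cite{NW,Tutte}, such a multigraph has $\lfloor p/2\rfloor\ge p/3$ edge-disjoint spanning trees. One of them has length at most $3B/p$. Hence every $z\in Z\setminus K$ can be given a \emph{parent} among its neighbors, so that following parents leads to $K$ and the distances to the parents sum to at most $3B/p$.

\smallskip\noindent\emph{The guide.}
Put $L_i=\emptyset$. Let $o$ be the first vector of $K$ reached from $z_i$ by following parents, with $o=z_i$ if $z_i\in K$. Put $K_i=\{x\in K\mid\hd(o,x)\le B\}$. This set contains all vectors of $K$ in the component of $o$ in the support, so no move is missed.

Let $Q$ be the set of rows in which some vector of $K_i$ differs from $o$. It depends only on $o$, and $|Q|\le B|K|$. The \emph{trace} of a vector $y$ with respect to $o$ has two parts:
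\begin{itemize}
\item the restriction of $y$ to $Q$, where a symbol is replaced by a star if no vector of $K_i$ has it in that row;
\item the number of rows outside $Q$ in which $y$ differs from $o$.
\end{itemize}
The trace determines $\hd(y,x)$ for all $x\in K_i$, and the trace of $o$ is known. The trace of a site $z\notin K$ is obtained from that of its parent $y$ with $\Oh(\hd(y,z))$ words. These list the changed rows of $Q$, their new entries (a star, or a vector of $K_i$ having the symbol), and the new count, which is at most $B$. A constant number of further words per site name its parent, or the site itself if it lies in $K$. Since $s\le4B/p$, the total is $\Oh(1+B/p)$.
\end{proof}

In general the sites may be far from the core. We then use a standard kind of sketch (compare~\cite{HSZZ}), for which we include a proof.

\begin{lemma}\label{lem:sketch}
Let $M$ be a prime bounded by a polynomial in $B$. In polynomial time one can draw a random map $\mathrm{sk}\colon X\to\mathbb F_M^{2R+1}$ together with a decoder that takes $\mathrm{sk}(z)$ and $u\in X$ and runs in time $M^{\Oh(R)}$ times a polynomial. For all fixed $z,u\in X$, with probability at least $1-((R+1)^2+1)/M$, the decoder returns $\hd(z,u)$ if this is at most $R$, and $\infty$ otherwise.
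\end{lemma}

\begin{proof}
Put each row independently into one of $M$ buckets, uniformly at random. For each bucket, assign an independent uniform element of $\mathbb F_M$ to every string that occurs as the restriction of a vector of $X$ to this bucket. This defines $\varphi\colon X\to\mathbb F_M^M$ with $\hd(\varphi(z),\varphi(u))\le\hd(z,u)$. Let $\psi\colon\mathbb F_M^M\to\mathbb F_M^{2R+1}$ be a uniformly random linear map, and put $\mathrm{sk}=\psi\circ\varphi$. The decoder searches the at most $M^{2R}$ vectors $v$ with $\hd(v,\varphi(u))\le R$ for one with $\psi(v)=\mathrm{sk}(z)$. It returns $\hd(v,\varphi(u))$, or $\infty$ if there is none.

Fix $\min\{R+1,\hd(z,u)\}$ rows in which $z$ and $u$ differ. With probability at least $1-(R+1)^2/M$, they fall into distinct buckets, and $\varphi(z)$ and $\varphi(u)$ differ in all these buckets. The probability that some searched $v\ne\varphi(z)$ has $\psi(v)=\mathrm{sk}(z)$ is at most $M^{2R}/M^{2R+1}$. Outside these two failure events the answer is correct.
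\end{proof}

Choose a prime $M=\Theta(B^4)$ with a sufficiently large hidden constant. Draw a sketch by Lemma~\ref{lem:sketch}, and draw independent uniform numbers $\rho(i,y)\in[M]$ for $i\in[2B]$ and $y\in X$.

\begin{lemma}\label{lem:guide}
For a yes-instance, the following holds with probability at least $1/2$. There is a normal plan with a guide that misses at most $B/R$ moves and is computable from the random choices and $\Oh(1+B/\sqrt g)$ words, in time $B^{\Oh(R)}$ times a polynomial.
\end{lemma}

\begin{proof}
Before the random choices, fix a plan $f^*$ from Lemma~\ref{lem:core}, with its sets $Z=\{z_1,\ldots,z_s\}$ and $U$. Note that $s\le4B/g\le2B$. There are $\Oh(B^3)$ pairs in $Z\times(K\cup U)$, and $R^2=\Oh(B)$. So with probability at least $3/4$ the decoder is correct on all these pairs.

\smallskip\noindent\emph{Isolation.}
Let $\mathcal E$ be the set of possible moves inside $Z\cup U$ that go from a negative to a positive vector and have a site as an end. Then $|\mathcal E|\le B^2$. Let $f_1$ consist of the moves of $f^*$ inside $Z\cup U$, and let $\mathcal F$ be the family of plans $f'$ with moves from $\mathcal E$ and $\partial f'=\partial f_1$. We have $f_1\in\mathcal F$, and all members of $\mathcal F$ have the same number of moves, at most $B$.

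Give the element of $\mathcal E$ with ends $z_i$ and $y$ the \emph{weight}
\[
\omega(i,y)=BM\cdot\hd(z_i,y)+\rho(i,y),
\]
where $i$ is the smaller index if both ends are sites. Distinct elements use distinct random numbers. The contributions of $\rho$ to two members of $\mathcal F$ differ by less than $BM$. So a \emph{minimizer}, that is, a member of minimum total weight, also has minimum cost in $\mathcal F$.

Fix $e\in\mathcal E$ and the weights of all other elements. The least weight of a member avoiding $e$ is constant, while the least weight of a member containing $e$ increases strictly with the weight of $e$. The two agree with probability at most $1/M$. So with probability at least $1-B^2/M\ge3/4$, all minimizers have the same support. Assume that this happens and that the decoder is correct as above.

Let $f$ result from $f^*$ by replacing $f_1$ with a minimizer. It is reduced and optimal, has the same loads and the same sets $Z$ and $U$, and satisfies the conclusion of Lemma~\ref{lem:core}. If the support of the minimizer had a cycle, then adding and deleting moves alternately along it would produce a minimizer with a smaller support. So $f$ is normal.

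\smallskip\noindent\emph{Prices.}
Call $(i,j,u)$ a \emph{contest} if $u$ is a satellite of $z_i$, the site $z_j\ne z_i$ has the same sign as $z_i$, and $\hd(z_j,u)\le R$. Form a directed multigraph on $[s]$ with an arc from $i$ to $j$ of weight $\omega(j,u)-\omega(i,u)$ for every contest.

Consider a simple directed cycle. For each of its contests $(i,j,u)$, reattach one move of $u$ from $z_i$ to $z_j$. This gives a member of $\mathcal F$ with a different support, which is therefore not a minimizer. Hence the cycle has weight at least $1$. If every arc weight $\alpha$ is replaced by $s\alpha-1$, there is still no negative cycle. Let $\lambda_i$ be the least new weight of a path ending in $i$, the empty path included. Each $\lambda_i$ is a word, and for every contest
\begin{equation}\label{eq:price}
s\,\omega(i,u)-\lambda_i\ <\ s\,\omega(j,u)-\lambda_j .
\end{equation}

\smallskip\noindent\emph{The guide.}
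The words give $s$ and, for each $i$, the sign of $z_i$, the price $\lambda_i$ and $\mathrm{sk}(z_i)$. Their number is $\Oh(1+sR)=\Oh(1+B/\sqrt g)$. For $u\in X$, let $\tilde d(i,u)$ be the answer of the decoder on $\mathrm{sk}(z_i)$ and $u$.

Put $K_i=\{x\in K\mid\tilde d(i,x)<\infty\}$, with the decoded distances. Only moves longer than $R$ are missed, and there are at most $B/R$ of them.

For every $u\in X$ and each of the two signs, consider the indices $i$ of this sign with $\tilde d(i,u)<\infty$. If there are any, put $u$ into $L_i$ for the smallest such $i$ that minimizes
\[
s\big(BM\cdot\tilde d(i,u)+\rho(i,u)\big)-\lambda_i .
\]
Sets of the same sign are disjoint. The decoder is correct on $Z\times U$, so by~\eqref{eq:price} every satellite of $z_i$ is put into $L_i$.
\end{proof}

\subsection{Algorithm}\label{sub:alg}

A template is a plan in which some vectors are yet to be chosen. Formally, a \emph{template} consists of
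\begin{itemize}
\item a set $K'\subseteq K$ and \emph{nodes} $1,\ldots,t$, where $t\le2B$;
\item for each node $i$, a set $P_i\subseteq X\setminus K'$ of \emph{positions}, a \emph{pool} $L_i'\subseteq X\setminus K'$, and an integer $\beta_i$ with $|\beta_i|\le B$;
\item a multiset $f_0$ of at most $B$ moves on $K'\cup[t]$ whose support induces a forest on $[t]$.
\end{itemize}
We require the following.
\begin{itemize}
\item[(a)] The sets $P_i$ are disjoint from each other and from all pools. If $i\ne j$ and $\beta_i\beta_j>0$, then $L_i'\cap L_j'=\emptyset$.
\item[(b)] Every terminal is in $K'$ or is the only element of some $P_i$.
\item[(c)] For every $x\in K'$, we have $w(x)+\partial f_0(x)\in H(x)$.
\end{itemize}
A \emph{realization} is a plan obtained as follows. For each node $i$, choose $y_i\in P_i$ and substitute it for $i$ in $f_0$. Then add $|\beta_i|$ moves between $y_i$ and $L_i'$, entering $y_i$ if $\beta_i>0$ and leaving it otherwise. The moves added for $i$, taken alone, must keep the load of every $u\in L'_i$ in $H(u)$.

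\begin{lemma}\label{lem:dp}
Given a template, one can find a cheapest valid realization, or decide that there is none, in polynomial time.
\end{lemma}

\begin{proof}
In every realization, each vector other than $y_1,\ldots,y_t$ has its load in its home. For $K'$ this is (c). Any other such vector $u$ is a non-terminal by (b). By (a), it gives columns to at most one node and receives columns from at most one node. Either change alone keeps its load in the interval $H(u)$, so both together do too.

The load of $y_i$ is $w(y_i)+\partial f_0(i)+\beta_i$, which depends on $y_i$ only. Discard the positions for which it is not in $S$. The number of nonzero loads is then
\[
|\{x\mid H(x)\ne\{0\}\}|+\sum_{i=1}^t\varepsilon_i(y_i),
\]
where $\varepsilon_i(y_i)\in\{-1,0,1\}$ is the indicator that the load of $y_i$ is nonzero minus the indicator that $H(y_i)\ne\{0\}$. The realization is valid exactly when this number is at most $k$.

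For a given $y_i$, the best moves to or from its pool are found greedily, by using the nearest vectors as much as their homes allow. If a pool has too little room, there is no realization. So the cost is a constant, plus one term for each node, plus one term for each edge of the forest on $[t]$. Each term depends only on the positions of the nodes involved.

Root each tree. For each node $i$, position $y\in P_i$ and integer $b\in[-t,t]$, compute the least cost of the subtree of $i$ subject to $y_i=y$ and to the $\varepsilon$-values in the subtree summing to $b$. The children are merged one at a time, by minimizing over the position of the child and its share of $b$. The trees are merged in the same way.
\end{proof}

\begin{lemma}\label{lem:assemble}
Let $f$ be a normal plan of cost at most $B$. Let $z_1,\ldots,z_t$ be its sites followed by the vectors of $U$ that are not satellites. Suppose we are given a guide for $f$ that misses $e$ moves, and a coloring $\chi\colon X\to[4B^2]$ that is injective on the touched vectors. From $\Oh(1+t+e)$ further words, one can compute in polynomial time a template that has a valid realization of cost at most $B$.
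\end{lemma}

\begin{proof}
If $z_i\in K$, the words name it, and we put $P_i=\{z_i\}$. Otherwise they give $\chi(z_i)$, and $P_i$ consists of the vectors of this color outside $K$. This determines $K'=K\setminus Z$.

For $i\le s$, put $L_i'=L_i\setminus(K\cup P_1\cup\dots\cup P_t)$. By the injectivity of $\chi$, this set still contains the satellites of $z_i$. The words give the contribution $\beta_i$ of these satellites to $\partial f(z_i)$, which is zero or has the sign of $z_i$. For $i>s$, put $L_i'=\emptyset$ and $\beta_i=0$. Conditions (a) and (b) hold.

The words also list the missed moves, and the moves among $z_1,\ldots,z_t$ as a forest with directions and multiplicities. Here $z_i$ is referred to by its index. We put all these moves into $f_0$.

Let $f'$ consist of the moves of $f$ that are not listed and do not touch a satellite. Each of them lies inside $K'$ or joins a site $z_i$ to $K'\cap K_i$. We know the length of every possible move of these two kinds, for the second kind from the guide. The last words give $\partial f'(z_i)$ for $i\le s$. Compute a cheapest multiset $f''$ of moves of these kinds such that $\partial f''(i)=\partial f'(z_i)$ for all $i\le s$ and (c) holds after adding $f''$ to $f_0$. This is a minimum cost flow problem, and $f'$ is feasible for it. Add $f''$ to $f_0$.

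Choose $y_i=z_i$ and add the moves of $f$ at the satellites. This plan costs no more than $f$, so in particular $f_0$ has at most $B$ moves. It is a realization, its loads on $K'$ lie in the homes, and its other loads are those of $f$. So it is valid by Observation~\ref{obs:sites}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:equal} and~\ref{thm:micro}]
Put $\tau=1+B/p$ for Theorem~\ref{thm:equal} and $\tau=1+B/\sqrt g$ for Theorem~\ref{thm:micro}. Compute $X$ and $K$. For Theorem~\ref{thm:micro}, also make the random choices that precede Lemma~\ref{lem:guide}. In polynomial time, construct a family of colorings $X\to[4B^2]$ such that every set of at most $2B$ vectors is colored injectively by one of them; see~\cite{AYZ} and~\cite[Section~5.6]{Book}.

For every coloring and every sequence of $\Oh(\tau)$ words, run the computation of Lemma~\ref{lem:guide-equal} or Lemma~\ref{lem:guide}, respectively, followed by that of Lemma~\ref{lem:assemble}. If the result is a template, apply Lemma~\ref{lem:dp}. Accept if a valid plan of cost at most $B$ is found. By Observation~\ref{obs:plan}, a no-instance is never accepted.

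For a yes-instance, it remains to check that $t+e=\Oh(\tau)$ in Lemma~\ref{lem:assemble}. For the plan of Lemma~\ref{lem:guide-equal}, we have $t=s\le4B/p$ and $e=0$. For the plan of Lemma~\ref{lem:guide}, which exists with probability at least $1/2$, we have $e\le B/R$. At most $B/R$ vectors of $U$ are ends of a move longer than $R$. At most $s$ vectors of $U$ have two or more neighbors, since these neighbors are sites and $Z\cup U$ induces a forest. So $t\le2s+B/R=\Oh(\tau)$.

The running time is $B^{\Oh(\tau)}\cdot(|X|mn)^{\Oh(1)}$, plus the time to list $X$. The claimed bounds follow from Lemma~\ref{lem:cand}, as $p\ge\sqrt g$ and $B\le mn$. The deterministic claim of Theorem~\ref{thm:micro} is Lemma~\ref{lem:xp}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $h\ge0$ be the least integer with $g=(h+1)p-hq$, and put $W=(h+1)p\le p^2$. The numbers $W-g$ and $W$ lie in $S$, and no number strictly between them does.

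Both reductions produce binary instances of \Micro{} with $k=n$ and two kinds of columns: \emph{suppliers} of multiplicity $W$ and \emph{clients} of multiplicity $W-1$. Consider a reduced valid plan for such an instance, and call a vector \emph{active} if some move leaves it. Only columns can be active. At least $g$ moves leave an active supplier, and at least $g-1$ leave an active client. Since $W-1\notin S$, every inactive client is entered by a move. We fix one such move and call it the \emph{witness} of the client.

The first reduction builds on the hardness proof for \textsc{Partial Vertex Cover} in~\cite{GNW}.

\begin{lemma}\label{lem:is}
Let $G$ be a graph with $N$ vertices, let $1\le r\le N$, and let $p\le q$ have gap $g\ge2N^2+7$. In time polynomial in $N$ and $q$, one can construct an instance with $B=r(5g-2N)$ that is a yes-instance if and only if $G$ has an independent set of size $r$.
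\end{lemma}

\begin{proof}
For each vertex $v$, create a row $v$ and a supplier $\{v\}$. Create a client $\{u,v\}$ for each edge $uv$, and $N-\deg(v)$ clients $\{v\}$ for each vertex $v$. These are at most $N^2$ clients, and each vertex lies in exactly $N$ of them. Add empty clients until there are $rg$ clients. Then pad every client with private rows to size $4$.

The distance from the supplier $\{v\}$ to a client is $3$ if the client contains $v$, and $5$ otherwise. Two clients are at distance at least $6$.

Given an independent set of size $r$, let each of its suppliers send $g$ columns, so that every client receives one and every supplier serves the $N$ clients containing it. This plan is valid and costs $5rg-2rN=B$.

Conversely, take a reduced valid plan of cost at most $B$. Let it have $J$ active suppliers, $J'$ active clients and $b$ witnesses of length $3$. Then $b\le N^2$. Charge $3$ to these witnesses, $5$ to the other witnesses, and a further $1$ to every move leaving a client. No move is charged more than its length, so
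\[
B\ge5(rg-J')-2b+(g-1)J',\qquad\text{that is,}\qquad(g-6)J'\le2b-2rN.
\]
Hence $J'=0$ and $b\ge rN$. Now charge $1$ to every move, and to every witness the rest of its length. This gives $B\ge gJ+4rg-2b$, so $g(J-r)\le2b<g$ and $J\le r$.

Thus at least $rN$ clients meet the set of active vertices, which has size at most $r$. This set must then have size $r$, and no client contains two of its vertices. So it is independent.
\end{proof}

In the second reduction, each site encodes about $\sqrt g$ variables at cost $\Oh(g)$.

\begin{lemma}\label{lem:sat}
Let a sparse formula with $N$ variables be given, and let $p<q$ have gap $g$ with $49\le g\le N^2$. In time $2^{\Oh(\sqrt g)}(Nq)^{\Oh(1)}$, one can construct an instance with $B=\Theta(N\sqrt g)$ that is a yes-instance if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $R=\lceil\sqrt g\,\rceil$, so that $6R\le g\le R^2$. A variable shares a clause with at most six others. Color the variables greedily with seven colors, and cut the color classes into groups of exactly $R$ variables, adding unused variables where needed. We get $r\le N/R+7$ groups, and no clause has two variables in one group.

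Create a row for each literal, a set $T_i$ of $R$ rows for each group $i$, and one extra row. The columns are as follows.
\begin{itemize}
\item For each group $i$ and each assignment to its variables, create a supplier consisting of $T_i$ and the $R$ true literals. Also create its \emph{twin}, a supplier that in addition contains the extra row. Both belong to group $i$ and carry this assignment.
\item For each clause, create a client consisting of its literals. For each group $i$, create $R$ clients consisting of $T_i$, the \emph{anchors} of the group. Pad every client with private rows to size $4R$.
\end{itemize}
Two clients are at distance at least $6R$. A supplier $x$ and a client $y$ are at distance at least $6R-2|x\cap y|$, with equality if $x$ is not a twin. Here $|x\cap y|$ is $R$ if $y$ is an anchor of the group of $x$, it is $1$ if $y$ is a clause satisfied by the assignment of $x$, and it is $0$ otherwise.

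Let $C\le3N$ be the number of clauses and $Y=rR+C$ the number of clients. Set
\[
B=rg+(6R-1)Y-2rR^2-2C.
\]
Since $N\le rR\le8N$, we have $B=\Theta(N\sqrt g)$.

Suppose that the formula has a satisfying assignment. In each group, select the supplier that carries its restriction and is not a twin. Send a column to each anchor from the selected supplier of its group, and to each clause from a selected supplier that satisfies it. A selected supplier sends between $R$ and $4R$ columns in this way. Let it send further columns to its twin, until it has sent $g$ in all. By the minimality of the gap, $g-1\le q-p$. So the load of the twin lies between $W$ and $W+q-p\le(h+1)q$. The plan is valid and costs $B$.

Conversely, take a reduced valid plan of cost at most $B$. Let $J$ be the number of active suppliers, $r_0$ the number of groups without one, and $C_0$ the number of clauses that no active supplier satisfies. Charge $1$ for every move to the vector it leaves, and charge the rest of the length of each witness to its client. An active supplier is charged at least $g$, and an active client at least $g-1\ge6R-1$. An inactive client $y$ whose witness leaves a client is charged at least $6R-1$. If its witness leaves a supplier $x$, it is charged at least $6R-1-2|x\cap y|$. Hence the cost is at least
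\[
gJ+(6R-1)Y-2(r-r_0)R^2-2(C-C_0)=B+g(J-r)+2R^2r_0+2C_0 .
\]
Since $J\ge r-r_0$ and $2R^2>g$, we get $r_0=0$, $J=r$ and $C_0=0$. So each group has exactly one active supplier, and their assignments together satisfy the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), apply Lemma~\ref{lem:is} with $p=2N^2+7$ and $q\in\{p,2p-1\}$. Then $g=W=p$, the instance has size $N^{\Oh(1)}$, and $4r\le B/p\le5r$. The number of columns is divisible by $p$, so for $q=p$ we obtain an instance of \Equal. The claims follow from the lower bounds for independent sets and from $B\le mn$.

For (ii), let $N$ be large and apply Lemma~\ref{lem:sat} with $p=\lceil N^{2\gamma/(2-\gamma)}\rceil$ and $q=2p-1$. Then $g=p$ and $B=\Theta(N^{2/(2-\gamma)})$, so $p=\Theta(B^\gamma)$ and $B/\sqrt p=\Theta(N)$. As $\sqrt p=o(N)$, the instance is built in time $2^{o(N)}$. An algorithm as in (ii) would therefore decide satisfiability in time $2^{o(N)}$.
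\end{proof}

\section{Conclusion}\label{sec:concl}

Up to a logarithmic factor, and assuming ETH, the exponent for categorical clustering over a fixed alphabet is $B/p$ for clusters of size exactly $p$. It is $B/\sqrt p$ for at most $k$ clusters of size at least $p$, where the algorithm and the hypothesis are randomized. It stays $B$ for exactly $k$ clusters of size $p$ or $p+1$.

Three questions remain open. Can the factor $\log B$ be removed from Theorem~\ref{thm:micro}? Can that algorithm be derandomized with the same running time? Finally, Theorem~\ref{thm:lower} concerns exact solutions only. Does \Equal{} have an efficient approximation scheme parameterized by $B/p$?

\begin{thebibliography}{99}\small
\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{AS} A.~Arutyunova and M.~Schmidt. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. arXiv:2009.03078.
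\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.
\bibitem{BFGPS} S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, N.~Purohit and K.~Simonov. Lossy kernelization of same-size clustering. arXiv:2107.07383.
\bibitem{BGK} V.~Bla\v{z}ej, R.~Ganian, D.~Knop, J.~Pokorn\'y, \v{S}.~Schierreich and K.~Simonov. The parameterized complexity of network microaggregation. \emph{AAAI}, 2023.
\bibitem{BDDP} P.~Bonizzoni, G.~Della Vedova, R.~Dondi and Y.~Pirola. Parameterized complexity of $k$-anonymity: hardness and tractability. In \emph{Combinatorial Algorithms}, Springer, 2011.
\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{Book} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
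\bibitem{DM} J.~Domingo-Ferrer and J.~M. Mateo-Sanz. Practical data-oriented microaggregation for statistical disclosure control. \emph{IEEE Trans. Knowl. Data Eng.} 14, 2002.
\bibitem{FGPa} F.~V. Fomin, P.~A. Golovach and F.~Panolan. Parameterized low-rank binary matrix approximation. arXiv:1803.06102.
\bibitem{FGPu} F.~V. Fomin, P.~A. Golovach and N.~Purohit. Parameterized complexity of categorical clustering with size constraints. \emph{WADS}, 2021. arXiv:2104.07974.
\bibitem{FGS} F.~V. Fomin, P.~A. Golovach and K.~Simonov. Parameterized $k$-clustering: the distance matters! arXiv:1902.08559.
\bibitem{FK} E.~Friedgut and J.~Kahn. On the number of copies of one hypergraph in another. \emph{Israel J. Math.} 105, 1998.
\bibitem{GKV} A.~Gaikwad, D.~Knop and T.~Valla. Parameterized complexity of connected network microaggregation: the role of cluster size. arXiv:2608.28920.
\bibitem{GHW} R.~Ganian, H.~P. Hoang and S.~Wietheger. Matrix editing meets fair clustering: parameterized algorithms and complexity. arXiv:2512.03718.
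\bibitem{GNW} J.~Guo, R.~Niedermeier and S.~Wernicke. Parameterized complexity of vertex cover variants. \emph{Theory Comput. Syst.} 41, 2007.
\bibitem{HSZZ} W.~Huang, Y.~Shi, S.~Zhang and Y.~Zhu. The communication complexity of the Hamming distance problem. \emph{Inf. Process. Lett.} 99, 2006.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{Marx} D.~Marx. Closest substring problems with small distances. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{NW} C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{PSSW} M.~Prabhu, C.~Schwiegelshohn, S.~Shyam and E.~Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.
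\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.} 8, 1984.
\bibitem{Tutte} W.~T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.} 36, 1961.
\end{thebibliography}

\end{document}
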